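\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[square,numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\slo}{\underline{\sigma}}
\newcommand{\shi}{\bar{\sigma}}
\newcommand{\hv}{\hat v_\Delta}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Optimal convergence rates of discrete-time schemes for robust control driven by a one-dimensional $G$-Brownian motion}
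\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. We study discrete-time schemes for the robust (inf--sup) control problem driven by a one-dimensional $G$-Brownian motion. The coefficients are bounded and Lipschitz in time and space, and the terminal cost is Lipschitz. The value function solves a degenerate Isaacs equation that is neither convex nor concave. If the lower volatility is positive, we prove that the trinomial and Gaussian schemes converge with order $1/4$ in every state dimension. If moreover the two volatility bounds differ, one fixed four-dimensional problem shows that no scheme of the class has a higher order, and neither do exact piecewise constant policies. For general increments with bounded moments of order $q\in(2,4]$ we obtain the order $(q-2)/(4q-4)$, up to a logarithm and uniformly in the lower volatility. This exponent is optimal in the worst case over the moment class.

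\textbf{MSC-classification}. 65M15 (49L25 49N70 60H30 93E20)

\section{Introduction}

Peng's $G$-expectation \cite{Peng} is the worst-case expectation over all models whose volatility stays in an interval $[\slo,\shi]$. An agent who is averse to this ambiguity minimizes the $G$-expected cost (see, e.g., \cite{EJ}). Let $B$ be a one-dimensional $G$-Brownian motion. We consider the $\R^m$-valued system
\begin{equation}
dX_s=b(s,X_s,\alpha_s)ds+\sigma(s,X_s,\alpha_s)dB_s+h(s,X_s,\alpha_s)d\langle B\rangle_s,\qquad X_t=x,\label{sde}
\end{equation}
and the robust value function
\begin{equation}
v(t,x)=\inf_{\alpha}\hE\Big[g(X_T)+\int_t^Tf(s,X_s,\alpha_s)ds\Big].\label{value}
\end{equation}
For $\slo>0$ and Lipschitz data, Hu and Ji \cite{HJ} identified $v$ with the viscosity solution of
\begin{equation}
\partial_tv+\inf_{a\in A}\big\{G(\sigma^\top D_x^2v\,\sigma+2h\cdot D_xv)+b\cdot D_xv+f\big\}=0,\qquad v(T,\cdot)=g,\label{pde}
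\end{equation}
where $G(r)=\frac12(\shi^2r^+-\slo^2r^-)$. This is an Isaacs equation. The diffusion matrix has rank at most one, and both the agent and the volatility act on it.

Monotone schemes converge by the theorem of Barles and Souganidis \cite{BS}. Rates for convex or concave equations come from Krylov's method of shaking the coefficients \cite{K99,K00}, developed further in \cite{BJ,JPR}. Krylov \cite{K20} also applied it to Peng's central limit theorem; see \cite{Song} for a recent improvement in the nondegenerate case. The work closest to ours is that of Jiang \cite{Jiang}, who introduced the schemes used below for the problem with $\sup_\alpha$ in place of $\inf_\alpha$. That problem has a convex equation. Jiang obtained the order $1/6$ under a third moment condition, and the order $1/4$ when fourth moments are bounded and third moments vanish. The method needs averages of supersolutions to be supersolutions, which fails for \eqref{pde}.

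For nonconvex equations, rates are known in one space dimension \cite{J04}, for obstacle problems \cite{J06,BMZ}, for nonlocal equations of order less than two \cite{BCJ}, and, with unspecified exponents, under uniform ellipticity \cite{CS,K15,Tur}. Cecchin and Goffi \cite{CG} treat the vanishing viscosity approximation of degenerate equations. None of these results gives a rate for a time discretization of \eqref{pde} in several dimensions.

We determine the optimal exponents for the robust problem in two settings. The data are Lipschitz, the coefficients are bounded, and $\Delta$ is the time step.
\begin{itemize}
\item If $\slo>0$, the trinomial and Gaussian schemes have error $O(\Delta^{1/4})$ in every dimension $m$. If $0<\slo<\shi$, there is one time-independent problem in $\R^4$ on which every scheme of the class has error at least $c\Delta^{1/4}$ for all small $\Delta$. The same loss occurs if the dynamics are kept exact and only the policy is frozen between grid times.
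\item For general increments with bounded moments of order $q\in(2,4]$, the error is $O(\Delta^\gamma\log(1/\Delta))$ with $\gamma=(q-2)/(4q-4)$, uniformly in $\slo\ge0$. For fixed $\slo>0$ there is no logarithm. No larger exponent holds uniformly over the moment class, even for symmetric increments. Thus the orders $1/6$ and $1/4$ of the convex problem become $1/8$ and $1/6$.
\end{itemize}
These are Theorems \ref{main} and \ref{lower}. For coefficients that are only $1/2$-H\"older in time, as in \cite{Jiang}, we obtain smaller explicit exponents, which we do not claim to be optimal. Multidimensional $G$-Brownian motion is not covered.

The upper bounds use doubling of variables \cite{CIL}, sup-convolution \cite{LL} and mollification, but we do not average the nonlinear inequality. Since $B$ is scalar, for a fixed control the Hessian enters \eqref{pde} through a single number. Near the contact point we select one point at which the discrete curvature in the controlled direction is almost bounded by the mollified curvature, for all admissible increments at once (Lemma \ref{select}). The lower bounds use a Hamiltonian that oscillates in the gradient, and a barrier modelled on the perturbed test functions of Evans \cite{Evans}.

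Section 2 collects the tools. Section 3 describes the problem and the schemes. The error bounds are proved in Section 4, and the examples showing optimality are given in Section 5. Routine proofs are in the Appendix.

\section{Preliminaries}

Let $0\le\slo\le\shi$. By \cite{DHP}, $\hE$ is the supremum of the expectations under the laws of $\int_0^\cdot\theta_sd\tilde B_s$, where $\tilde B$ is a standard Brownian motion and $\theta$ is adapted with values in $[\slo,\shi]$. We refer to \cite{Peng} for the conditional $G$-expectation and the space $M_G^2$, and to \cite{CIL} for viscosity solutions.

Fix $L\ge1$. Put $d=m+1$ and $J(y)=(1+|y|^2)^{1/2}$. For $e\in\R^d$ write
\[
\partial_e^2\varphi=e^\top D^2\varphi\,e,\qquad \delta_e^2\varphi=\varphi(\cdot+e)+\varphi(\cdot-e)-2\varphi,\qquad \zeta_\rho=\rho^{-d}\zeta(\cdot/\rho).
\]
We use two mollifiers. The following lemma is proved in the Appendix.

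\begin{lemma}\label{kernel}
\emph{(i)} The probability density $\zeta(y)=c\,e^{-J(y/4L)}$ satisfies $|\partial_e^2\zeta|\le\zeta$ for $|e|\le L$.

\emph{(ii)} There is a smooth, even, positive probability density $\zeta$, which is $O(J^{-d-3})$ together with its derivatives, with the following property. For every $|e|\le L$ there is an even probability density $\zeta^e\le2\zeta$ such that $\partial_e^2\zeta=\delta_e^2\zeta^e$.
\end{lemma}

Call $W:\R^d\to\R$ \emph{$\eps$-semiconvex} if it has at most linear growth and $W+|\cdot|^2/2\eps$ is convex. Call $p^*$ a \emph{slope} of $W$ at $z$ if
\[
W(z+e)\ge W(z)+p^*\cdot e-|e|^2/2\eps\qquad\text{for all }e.
\]
Let $\varphi$ be continuous with at most linear growth on a closed set $\Gamma\subset\R^d$. Its sup-convolution
\[
\Phi(z)=\max_{z^*\in\Gamma}\{\varphi(z^*)-|z-z^*|^2/2\eps\},\qquad z\in\R^d,
\]
is $\eps$-semiconvex for the sets $\Gamma$ used below, and each maximizer $z^*$ gives the slope $p^*=(z^*-z)/\eps$.

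\begin{lemma}\label{flat}
Let $W$ be $\eps$-semiconvex and $\rho>0$. Let $V$ be $W$ or $W*\zeta_\rho$, with $\zeta$ from Lemma \ref{kernel}. Suppose that $V(z_0+y)\le V(z_0)+p\cdot y+|y|^2/\eps$ for all $y$. Then, for every $y$ and every slope $p^*$ of $W$ at $z_0+y$,
\[
|W(z_0+y)-V(z_0)-p\cdot y|\le C\frac{|y|^2+\rho^2}{\eps},\qquad |p^*-p|\le C\frac{|y|+\rho}{\eps},
\]
where $C$ depends only on $\zeta$.
\end{lemma}

\begin{proof}
The function $\psi(y)=W(z_0+y)-V(z_0)-p\cdot y+|y|^2/2\eps$ is convex. The hypothesis and Jensen's inequality give $\psi(y)\le C(|y|^2+\rho^2)/\eps$. There is a point $|y_1|\le\rho$ with $\psi(y_1)\ge-C\rho^2/\eps$. Indeed, if $V=W$ take $y_1=0$. Otherwise $\int\psi\zeta_\rho\ge0$, so $\int\psi^-\zeta_\rho\le C\rho^2/\eps$. Now $\psi(y)\ge2\psi(y_1)-\psi(2y_1-y)$ gives the first bound. The vector $p^*-p+y/\eps$ is a subgradient of $\psi$ at $y$. Bounding it by the oscillation of $\psi$ on the ball of radius $|y|+\rho$ about $y$ gives the second.
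\end{proof}

\section{Discrete-time approximation}

\subsection{Formulation of the problem}

Let $A$ be a compact subset of a Euclidean space. Admissible controls are the $A$-valued processes in $M_G^2$. We assume:
\begin{description}
\item[(H1)] The maps $b,\sigma,h:[0,T]\times\R^m\times A\to\R^m$ and $f:[0,T]\times\R^m\times A\to\R$ are continuous, bounded by $L$, and $L$-Lipschitz in $(t,x)$ for each $a$.
\item[(H2)] The function $g:\R^m\to\R$ is $L$-Lipschitz.
\end{description}
From now on, $v$ is the unique viscosity solution of \eqref{pde} with at most linear growth. By \cite{HJ}, it equals \eqref{value} if $\slo>0$ and the coefficients are also Lipschitz in $a$.

\begin{proposition}\label{reg}
Assume \emph{(H1)--(H2)}. There is $C=C(m,L,T,\shi)$ such that:
\begin{description}
\item[(i)] $|v(t,x)-v(t,y)|\le C|x-y|$ and $|v(t,x)-g(x)|\le C\sqrt{T-t}$;
\item[(ii)] if $v'$ corresponds to coefficients that satisfy \emph{(H1)} and are uniformly within $\delta$ of $b,\sigma,h,f$, then $|v-v'|(t,x)\le C\delta\sqrt{T-t}$;
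\item[(iii)] $|v(s,x)-v(t,x)|\le C(s-t)/\sqrt{T-t}$ for $t<s\le T$.
\end{description}
\end{proposition}

\subsection{Discrete approximation scheme}

Let $\Delta=T/N$ and $t_n=n\Delta$. Let $\Theta$ be a family of real random variables such that:
\begin{description}
\item[(H3)] $\E\xi=0$ for all $\xi\in\Theta$, $\inf_\Theta\E\xi^2=\slo^2$, $\sup_\Theta\E\xi^2=\shi^2$, and $\sup_\Theta\E|\xi|^q\le L$ for a given $q\in(2,4]$.
\end{description}
The robust form of the scheme in \cite{Jiang} is $\hv(T,\cdot)=g$ and
\begin{equation}
\hv(t_n,x)=\inf_{a\in A}\sup_{\xi\in\Theta}\E\big[\hv(t_{n+1},x+b\Delta+\sigma\sqrt\Delta\,\xi+h\Delta\xi^2)+f\Delta\big],\label{scheme}
\end{equation}
where the coefficients are evaluated at $(t_n,x,a)$. Each step is monotone and nonexpansive in the supremum norm.

\begin{example}\label{ex}
Let $\theta$ range over $\{\slo,\shi\}$. The \emph{trinomial scheme}, defined for $\shi\le1$, has $P(\xi=\pm1)=\theta^2/2$ and $P(\xi=0)=1-\theta^2$. The \emph{Gaussian scheme} has $\xi\sim N(0,\theta^2)$. The \emph{Gauss--Hermite scheme} replaces $N(0,\theta^2)$ by its Gauss quadrature rule with a fixed number, at least two, of nodes.
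\end{example}

\begin{proposition}\label{dreg}
Assume \emph{(H1)--(H3)}, and let $\hv'$ correspond to the coefficients in Proposition \ref{reg}(ii). Then, with $C=C(m,L,T)$,
\[
|\hv(t_n,x)-\hv'(t_n,y)|\le C(|x-y|+\delta),\qquad|\hv(t_n,x)-g(x)|\le C(N-n)\sqrt\Delta.
\]
\end{proposition}

Both propositions are proved in the Appendix. Only Proposition \ref{reg}(iii) uses the Lipschitz continuity in time. For the other statements continuity in time is enough.

\section{Convergence rate of the discrete approximation scheme}

Set
\[
\gamma=\frac{q-2}{4q-4}.
\]

\begin{theorem}\label{main}
Assume \emph{(H1)--(H3)}, and let $e_\Delta=\sup_{n,x}|v(t_n,x)-\hv(t_n,x)|$.
\begin{description}
\item[(i)] We have $e_\Delta\le C\Delta^\gamma\log(2N)$, where $C$ depends only on $m,L,T,q$.
\item[(ii)] If $\slo>0$, then $e_\Delta\le C\Delta^\gamma$.
\item[(iii)] If $\slo>0$, then $e_\Delta\le C\Delta^{1/4}$ for the trinomial and Gaussian schemes.
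\end{description}
In \emph{(ii)} and \emph{(iii)}, $C$ depends also on $\slo$.
\end{theorem}

We call (i)--(ii) \emph{Case A} and (iii) \emph{Case B}. Define
\[
\eps=\Delta^\gamma\ \text{ in Case A},\qquad\eps=((1+\shi^2)\Delta)^{1/4}\ \text{ in Case B},\qquad\rho=\eps^2.
\]
Put $\lambda=\log(1/\eps)$ for (i), and $\lambda=1$ for (ii) and (iii). The constants $C,c>0$, and the meaning of ``small $\Delta$'', depend only on the quantities allowed in the relevant part of the theorem. We use the mollifier of Lemma \ref{kernel}(ii) for the trinomial scheme in Case B, and that of Lemma \ref{kernel}(i) otherwise.

For $\xi\in\Theta$ let $\bar\xi=\xi1_{\{\sqrt\Delta|\xi|\le\rho\}}$ in Case A and $\bar\xi=\xi$ in Case B. Put $Z=\sqrt\Delta(\bar\xi-\E\bar\xi)$. In Case A we have $(\rho/\sqrt\Delta)^{q-2}=\eps^{-2}$. Hence, in both cases,
\begin{equation}
\E(\xi^2-\bar\xi^2)+\Delta\E\bar\xi^4\le C\eps^2,\qquad\E|\sqrt\Delta\xi-Z|^2+|\E Z^2-\Delta\E\xi^2|\le C\Delta\eps^2.\label{trunc}
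\end{equation}
Moreover,
\begin{equation}
\begin{aligned}
&|Z|\le2\rho,&&\E Z^4\le C\Delta\eps^6&&\text{in Case A},\\
&\E Z^2\le\rho^2,&&\E Z^4\le C\Delta\rho^2&&\text{in Case B}.
\end{aligned}\label{four}
\end{equation}

\subsection{Selection of a point}

The next lemma replaces convexity. It is essential that the point $y$ does not depend on $\xi$.

\begin{lemma}\label{select}
Let $W$ be $\eps$-semiconvex and let $\sigma\in\R^d$ with $|\sigma|\le L$. Suppose that
\[
K:=\partial_\sigma^2(W*\zeta_\rho)(z_0)\le L^2/\eps.
\]
For small $\Delta$ there is a point $|y|\le\eps$ such that, for all $\xi\in\Theta$,
\begin{equation}
\E W(z_0+y+Z\sigma)-W(z_0+y)\le\tfrac12\big(K-c\eps|y/\rho|^2\big)\Delta\E\xi^2+C\Delta\eps.\label{sel}
\end{equation}
In Case A we also have $|y|\le C\rho\log(1/\eps)$.
\end{lemma}

\begin{proof}
We may take $z_0=0$. Semiconvexity gives $K\ge-L^2/\eps$.

Step 1. The trinomial scheme in Case B. Let $Q=\Delta^{-1}\delta^2_{\sqrt\Delta\sigma}W$, so that $Q\ge-L^2/\eps$. By Lemma \ref{kernel}(ii) with $e=\sqrt\Delta\sigma/\rho$, we have $K=\int Q\,\zeta^e_\rho$. Let $y$ minimize $Q+\omega$, where $\omega=3L^2\eps|\cdot/\rho|^2$. The minimum is at most the average, so
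\[
Q(y)+\omega(y)\le K+C\eps.
\]
For small $\Delta$ this gives $\omega(y)\le3L^2/\eps$, that is, $|y|\le\eps$. The left side of \eqref{sel} equals $\frac12Q(y)\Delta\E\xi^2$, and \eqref{sel} follows.

Step 2. Choice of $y$ in the other cases. Let primes denote derivatives along the lines $r\mapsto z+r\sigma$. Define
\[
\bar W(z)=\frac1{2\rho}\int_\R W(z+r\sigma)e^{-|r|/\rho}dr,\qquad Q=\frac{\bar W-W}{\rho^2}.
\]
Then $Q$ is continuous, $\bar W''=Q$, and $Q\ge-L^2/\eps$. Since $W=\bar W-\rho^2\bar W''$, we have $W*\zeta_\rho=\bar W*\mu$ with $\mu=\zeta_\rho-\rho^2\zeta_\rho''$. By Lemma \ref{kernel}(i), $\mu$ is an even probability density and $\mu\le2\zeta_\rho$. In particular $K=\int Q\mu$.

Let $\omega(z)=\eps\exp(\frac12J(z/4L\rho))$. This function is convex, and
\[
\rho^2\omega''\le\omega/2,\qquad\rho|\omega'|\le\omega/8,\qquad\omega(z)\ge c\eps|z/\rho|^2,\qquad\textstyle\int\omega\mu\le C\eps.
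\]
Let $y$ minimize $Q+\omega$. Then
\[
Q_0:=Q(y)+\omega(y)\le K+C\eps.
\]
Hence $\omega(y)\le C/\eps$, and $|y|\le C\rho\log(1/\eps)\le\eps$ for small $\Delta$.

Put
\[
D(r)=(Q+\omega)(y+r\sigma)-Q_0,\qquad\psi(r)=(\bar W+\rho^2\omega)(y+r\sigma).
\]
Then $D\ge0=D(0)$, and
\[
W(y+r\sigma)=\psi(r)-\rho^2D(r)-\rho^2Q_0,\qquad\psi''(r)\le Q_0+D(r)-\tfrac12\omega(y+r\sigma).
\]
Let $\Lambda(r)=\E(Z-r)^+$ for $r\ge0$ and $\Lambda(r)=\E(r-Z)^+$ for $r<0$. Taylor's formula gives $\E\psi(Z)-\psi(0)=\int\Lambda\psi''$, as well as $\int\Lambda=\E Z^2/2$ and $\int r^2\Lambda=\E Z^4/12$. We have
\[
\int\Lambda(r)\omega(y+r\sigma)dr\ge\tfrac14\omega(y)\E Z^2.
\]
In Case A this follows from $|Z|\le2\rho$ and $\rho|\omega'|\le\omega/8$. In the Gaussian case it follows because $\Lambda$ is even and $\omega$ is convex. Therefore
\begin{equation}
\E W(y+Z\sigma)-W(y)\le\tfrac12\big(Q_0-\tfrac14\omega(y)\big)\E Z^2+I,\quad I:=\int\Lambda D-\rho^2\E D(Z).\label{I}
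\end{equation}

Step 3. The bound $I\le C\Delta\eps$. In the Gaussian case let $n$ be the density of $Z$. Then
\[
\Lambda(r)=n(r)\E Z^2-|r|P(Z>|r|)\le\rho^2n(r).
\]
Since $D\ge0$, we get $I\le0$.

In Case A we have, in the sense of distributions on the line,
\[
\rho^2D''=Q-W''+\rho^2\omega''\le D+Q_0+L^2/\eps\le D+C/\eps.
\]
Thus $D$ is locally semiconcave. It has a minimum at $0$, so it is differentiable there and $D'(0)=0$. Integrating twice and applying Gronwall's lemma, we obtain
\[
D(r)\le\frac C\eps\big(\cosh(r/\rho)-1\big)\le\frac{Cr^2}{\eps\rho^2},\qquad|r|\le2\rho.
\]
By \eqref{four}, $I\le\int\Lambda D\le C\eps^{-5}\E Z^4\le C\Delta\eps$.

Finally, $|K|+\omega(y)\le C/\eps$. So \eqref{trunc} allows us to replace $\E Z^2$ by $\Delta\E\xi^2$ in \eqref{I} at the cost $C\Delta\eps$. This proves \eqref{sel}.
\end{proof}

\subsection{The estimate for Lipschitz solutions}

Write $z=(t,x)\in\R^d$. Identify $\sigma,h$ with $(0,\sigma),(0,h)\in\R^d$, and put $\beta=(1,b)$. With coefficients evaluated at $(z,a)$, define
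\[
F_a(z,p,r)=\beta\cdot p+f+G(r+2h\cdot p),\qquad Y(z)=\beta\Delta+\sigma\sqrt\Delta\,\xi+h\Delta\xi^2.
\]
Equation \eqref{pde} reads $\inf_aF_a(z,Dv,\partial_\sigma^2v)=0$, and by (H3)
\begin{equation}
F_a(z,p,r)=\sup_{\xi\in\Theta}\big\{\tfrac12r\E\xi^2+(\beta+h\E\xi^2)\cdot p\big\}+f.\label{F}
\end{equation}

\begin{proposition}\label{lip}
Assume \emph{(H3)}. Suppose that $b,\sigma,h,f$ satisfy \emph{(H1)} for all $t\in\R$ and vanish for all sufficiently negative $t$. Let $u$ be $L$-Lipschitz on $\R^d$ and solve the equation in $\{t<1\}$. Define $w$ on $\Gamma=\Delta\Z\times\R^m$ by $w=u$ for $t\ge0$ and
\begin{equation}
\inf_{a\in A}\sup_{\xi\in\Theta}\big\{\E w(z+Y(z))-w(z)+f(z,a)\Delta\big\}=0\qquad\text{for }t<0.\label{w}
\end{equation}
Suppose that $w$ is $L$-Lipschitz in $x$. Then, for small $\Delta$,
\[
|w-u|\le C\lambda\eps\qquad\text{on }\Gamma\cap\{-2\le t\le0\}.
\]
\end{proposition}

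\begin{proof}
Both $u$ and $w$ are independent of $t$ for very negative $t$, so $w-u$ is bounded on $\Gamma$. This ensures that the maxima below exist. Fix $\bar x\in\R^m$ and put
\[
\chi(t,x)=M\eps J(t-2)+\eps J(x-\bar x),\qquad M=C_*\lambda.
\]
The constant $C_*$ will be taken large, and then $\Delta$ so small that $(M+1)\eps\le1$. Thus $|D\chi|,|D^2\chi|\le1$ and $|D_x\chi|,|D_x^2\chi|\le\eps$, while $\partial_t\chi\le-M\eps/2$ for $t\le1$. The constants $C$ below do not depend on $C_*$ or $\bar x$. It suffices to prove that $|w-u|\le\chi+C\eps$ on $\Gamma$.

Step 1. A one-step inequality. Let $\varphi=\pm w$ and let $\Phi$ be its sup-convolution over $\Gamma$. Let $z^*$ be a maximizer for $\Phi(z)$ whose slope satisfies $|p^*|\le C$, and let $|z_1-z|\le C\eps$. We claim that for all $a$ and $\xi$, with $\beta,\sigma,h$ evaluated at $(z_1,a)$,
\begin{equation}
\begin{split}
\E\varphi(z^*+Y(z^*))-\varphi(z^*)\le{}&\E\Phi(z+Z\sigma)-\Phi(z)\\
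&+\Delta(\beta+h\E\xi^2)\cdot p^*+C\Delta\eps.
\end{split}\label{step}
\end{equation}
Let $\bar Y$ be $Y(z^*)$ with $\xi^2$ replaced by $\bar\xi^2$ in the last term. Since $\varphi$ is Lipschitz in $x$, this replacement costs at most $C\Delta\eps^2$. As $z^*+\bar Y\in\Gamma$, the definition of $\Phi$ gives
\[
\varphi(z^*+\bar Y)-\varphi(z^*)\le\Phi(z+Z\sigma)-\Phi(z)+p^*\cdot(\bar Y-Z\sigma)+|\bar Y-Z\sigma|^2/2\eps.
\]
By \eqref{trunc} and $|z^*-z_1|\le C\eps$,
\[
|\E(\bar Y-Z\sigma)-\Delta(\beta+h\E\xi^2)|\le C\Delta\eps,\qquad\E|\bar Y-Z\sigma|^2\le C\Delta\eps^2.
\]
This proves \eqref{step}.

Step 2. Upper bound on $w-u$. Let $W$ be the sup-convolution of $w$ and $V=W*\zeta_\rho$. Let $(z_0,z_1)$ maximize
\[
\Psi(z,z')=V(z)-u(z')-|z-z'|^2/2\eps-\chi(z').
\]
Since $w\le W\le V+C\rho^2/\eps$ on $\Gamma$, it is enough to show that $\max\Psi\le C\eps$.

Put $p=(z_0-z_1)/\eps=DV(z_0)$. Then $|p|\le L+1$, and $V(z_0+y)\le V(z_0)+p\cdot y+|y|^2/2\eps$ for all $y$. By Lemma \ref{flat}, if $|y|\le\eps$ and $z^*=(t^*,x^*)$ is a maximizer for $W(z_0+y)$, then
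\begin{equation}
|p^*-p|\le C\eps(1+|y/\rho|)\le C,\qquad|z^*-z_1|\le C\eps.\label{grad}
\end{equation}
If one such maximizer has $t^*\ge0$, then Lemma \ref{flat} gives
\[
V(z_0)\le W(z_0+y)+C\eps\le u(z^*)+C\eps\le u(z_1)+C\eps,
\]
and we are done.

Suppose instead that all of them have $t^*<0$. Then $z_1\in\{t<1\}$. Up to a constant, the smooth function $V(\cdot+z_0-z_1)-\chi$ touches $u$ from below at $z_1$. Since $u$ is a supersolution, there is $a\in A$ such that
\begin{equation}
F_a(z_1,p,K)\le-M\eps/2+C\eps,\qquad K=\partial_\sigma^2V(z_0),\quad\sigma=\sigma(z_1,a).\label{super}
\end{equation}
Here $K\le L^2/\eps$. Take $y$ from Lemma \ref{select}, and a maximizer $z^*$ for $W(z_0+y)$. Use this control $a$ in \eqref{w} at $z^*$. By \eqref{step}, \eqref{sel}, \eqref{grad} and \eqref{F},
\[
0\le F_a(z_1,p,K)+C\eps(1+|y/\rho|)-c\slo^2\eps|y/\rho|^2\le F_a(z_1,p,K)+C\lambda\eps.
\]
For the last inequality, use $|y/\rho|\le C\log(1/\eps)$ in part (i) of the theorem, and $\slo>0$ in parts (ii) and (iii). This contradicts \eqref{super} when $C_*$ is large.

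Step 3. Upper bound on $u-w$. Let $U$ be the sup-convolution of $u$ over $\R^d$, which is $L$-Lipschitz. Let $\Phi$ be the sup-convolution of $-w$ over $\Gamma$, and let $z_0$ maximize $U+\Phi-\chi$. It is enough to show that the maximum is at most $C\eps$.

Take a maximizer $z^*$ for $\Phi(z_0)$ with slope $p^*$, and put $p=D\chi(z_0)-p^*$. By maximality,
\begin{equation}
U(z_0+y)\le U(z_0)+p\cdot y+|y|^2/\eps\qquad\text{for all }y.\label{touch}
\end{equation}
Hence $|p|\le L$ and $|z^*-z_0|\le C\eps$. If $t^*\ge0$, then $U(z_0)+\Phi(z_0)\le U(z_0)-u(z^*)\le C\eps$, and we are done. Suppose that $t^*<0$. Fix any $a\in A$ and evaluate $\beta,\sigma,h$ at $(z_0,a)$. We first show that
\begin{equation}
F_a\big(z_0,p,\partial_\sigma^2U(z_0+y)\big)\ge-C\eps(1+|y/\rho|)\qquad\text{for a.e. }|y|\le\eps.\label{ae}
\end{equation}
By Alexandrov's theorem we may assume that $U$ is twice differentiable at $z=z_0+y$. The maximizer for $U(z)$ is $z'=z+\eps DU(z)$, and it lies in $\{t<1\}$. Let $\sigma'=\sigma(z',a)$. For every matrix $P$,
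\[
u(z'+e)\le U(z+Pe)+|z'+e-z-Pe|^2/2\eps,
\]
with equality at $e=0$. If $\sigma'\ne0$, choose $P$ with $P\sigma'=\sigma$. Since $u$ is a subsolution,
\[
F_a\big(z',DU(z),\partial_\sigma^2U(z)+|\sigma-\sigma'|^2/\eps\big)\ge0.
\]
This also holds if $\sigma'=0$, because the last argument is then nonnegative. Lemma \ref{flat} and \eqref{touch} give $|DU(z)-p|\le C\eps(1+|y/\rho|)$, and $|z'-z_0|\le C\eps$. So \eqref{ae} follows.

Next we find a number $K$ such that, for all $\xi\in\Theta$,
\begin{equation}
F_a(z_0,p,K)\ge-C\eps,\qquad\E U(z_0+Z\sigma)-U(z_0)\ge\tfrac12K\Delta\E\xi^2-C\Delta\eps.\label{K}
\end{equation}
The singular part of $D^2U$ is nonnegative. Hence a continuous a.e.\ lower bound for $\partial_\sigma^2U$ on an open set holds in distributions and, by mollification, on every segment parallel to $\sigma$ in that set.

In Case A, let $K$ be the essential infimum of $\partial_\sigma^2U(z_0+y)$ over $|y|<3L\rho$. Then $U(z_0+r\sigma)-Kr^2/2$ is convex for $|r|\le2\rho$. Also $|K|\le C/\eps$, by \eqref{touch} and semiconvexity. So \eqref{K} follows from \eqref{ae}, Jensen's inequality and \eqref{trunc}.

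In Case B, $G$ has a Lipschitz inverse. Let $K$ solve $F_a(z_0,p,K)=0$, so that $|K|\le C$. Then
\[
\partial_\sigma^2U(z_0+y)\ge K-C\eps(1+|y/\rho|^2)\qquad\text{for a.e. }y\in\R^d.
\]
For $|y|\le\eps$ this follows from \eqref{ae}. For $|y|>\eps$ it follows from semiconvexity, since then $\eps|y/\rho|^2>1/\eps$. Taylor's formula and \eqref{four} give \eqref{K}.

By \eqref{K} and the maximality of $z_0$,
\[
\E\Phi(z_0+Z\sigma)-\Phi(z_0)\le-\tfrac12K\Delta\E\xi^2+C\Delta\eps.
\]
Apply \eqref{step} with $\varphi=-w$, $z=z_1=z_0$ and $p^*=D\chi(z_0)-p$. Using \eqref{F}, we get
\[
\begin{split}
\frac1\Delta\sup_\xi\big\{\E w(z^*+Y(z^*))-w(z^*)\big\}+f(z^*,a)&\ge F_a(z_0,p,K)+M\eps/2-C\eps\\
&\ge M\eps/2-C\eps.
\end{split}
\]
This holds for every $a$, and contradicts \eqref{w} when $C_*$ is large.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem \ref{main}]
The function $v$ need not be Lipschitz near $t=T$, so we work on dyadic time intervals. Extend each coefficient $\varphi$ by $(1+t)^+\varphi(0,x,a)$ for $t<0$, and by $\varphi(T,x,a)$ for $t>T$. Then $v$ and $\hv$ extend to negative times and do not depend on time for $t\le-1$. Propositions \ref{reg} and \ref{dreg} apply with horizon $T+1$.

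Let $\tau=2^j\Delta<T/2$ and put
\[
u(t,x)=\tau^{-1/2}v\big(T-2\tau+\tau\min(t,1),\sqrt\tau x\big).
\]
By Proposition \ref{reg}, $u$ is Lipschitz on $\R^d$ uniformly in $\tau$. In $\{t<1\}$ it solves the equation with coefficients $\sqrt\tau b,\sigma,\sqrt\tau h,\sqrt\tau f$ in the new variables. These satisfy (H1) uniformly in $\tau$. The same change of variables turns \eqref{scheme} into \eqref{w} with step $2^{-j}$. The function $w$ is Lipschitz in $x$ by Proposition \ref{dreg}, applied with terminal condition $v(T-2\tau,\cdot)$. After enlarging $L$, Proposition \ref{lip} therefore applies for all $j\ge j_0$, where $j_0\ge1$ is a constant.

Let $R(s)$ be $s^\gamma\log(2/s)$, $s^\gamma$ or $s^{1/4}$ for parts (i), (ii) and (iii) respectively. Let $e_j$ be the supremum of $|v-\hv|$ over the grid times in $[T-2^{j+1}\Delta,T]$. Since the scheme is nonexpansive,
\[
e_{j+1}\le e_j+C(2^j\Delta)^{1/2}R(2^{-j})\qquad\text{for }j\ge j_0,\ 2^{j+1}<N.
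\]
Also $e_{j_0}\le C\sqrt\Delta$ by Propositions \ref{reg}(i) and \ref{dreg}. The terms $2^{j/2}R(2^{-j})$ grow geometrically. Summing them gives $e_\Delta\le C\sqrt\Delta+CR(1/N)$, which proves the theorem.
\end{proof}

\begin{corollary}
Assume \emph{(H1)--(H3)} and $\slo>0$, but let the coefficients be only $1/2$-H\"older in $t$. Then parts \emph{(ii)} and \emph{(iii)} of Theorem \ref{main} hold with their exponent $\nu\in\{\gamma,1/4\}$ replaced by $2\nu/(3+2\nu)$.
\end{corollary}

\begin{proof}
Let $\tau$ be a multiple of $\Delta$. Mollify the coefficients in time at scale $\tau^2$. This changes them, and hence $v$ and $\hv$, by at most $C\tau$. Their Lipschitz constant in time becomes $C/\tau$. Split $[0,T]$ into at most $T/\tau+1$ grid intervals of length at most $\tau$. On each of them, parabolic rescaling to unit horizon gives (H1)--(H2) with a uniform constant, where the terminal condition is the value function at the right endpoint. By Theorem \ref{main}, each interval contributes at most $C\sqrt\tau(\Delta/\tau)^\nu$. The total error is at most $C(\tau+\tau^{-1/2-\nu}\Delta^\nu)$. Take $\tau$ comparable to $\Delta^{2\nu/(3+2\nu)}$.
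\end{proof}

\section{Examples showing optimality}

Let $v_\Delta(0,x)$ be defined by \eqref{sde}--\eqref{value}, with the infimum restricted to admissible controls that are constant on each $[t_n,t_{n+1})$.

\begin{theorem}\label{lower}
Let $m=4$ and $T=1$.
\begin{description}
\item[(i)] Let $0<\slo<\shi$. There are time-independent data satisfying \emph{(H1)--(H2)} with the following property. For every $\Theta$ satisfying \emph{(H3)} there is $c>0$ such that, for all sufficiently small $\Delta$,
\[
\sup_x\,(\hv-v)(0,x)\ge c\Delta^{1/4}.
\]
The same bound holds for $v_\Delta$ in place of $\hv$.
\item[(ii)] Let $q\in(2,4]$. There are $L,c>0$ such that, for every sufficiently small $\Delta$, one can find $0<\slo<\shi=1$, time-independent data, and a family $\Theta$ of two symmetric variables, satisfying \emph{(H1)--(H3)} with constant $L$, for which
\[
\sup_x\,(\hv-v)(0,x)\ge c\Delta^\gamma.
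\]
\end{description}
\end{theorem}

In (ii) the example depends on $\Delta$, as in the notion of sharpness discussed at the end of \cite{K20}. In (i) it does not.

The mechanism is as follows. The drift game sustains wrinkles of width $\ell^2$ and height $\ell^3$ in the value function. Short bursts of noise lower their crests, and the agent gains a total of order $\ell$ in this way. A step much longer than $\ell^2$ sees only the underlying convexity and gains nothing.

\medskip
\begin{proof}
Step 1. The data. Let $\ell\in\{2^{-k}:k\ge2\}$ and $\mu(s)=1+\frac1{10}\cos s$. For $x,y\in\R$ define
\[
g_\ell(x,y)=\max_{|p|\le1}\Big\{p(x+y)+\frac\ell2(1-p^2)\mu(x/\ell)\Big\}.
\]
Let $w_\ell$ be the same maximum over $p\in\ell\Z\cap[-1,1]$. Outside the strip $\Sigma=\{|x+y|\le\ell\mu(x/\ell)\}$, both functions equal $|x+y|$. In $\Sigma$ the maximizer for $g_\ell$ is $p=(x+y)/(\ell\mu)$, and
\begin{equation}
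g_\ell=\frac{(x+y)^2}{2\ell\mu}+\frac{\ell\mu}2,\qquad\ell\,\partial_x^2g_\ell=\frac{(1-p\mu')^2}\mu+\frac{(1-p^2)\mu''}2\ge\frac12.\label{gxx}
\end{equation}
Thus $g_\ell$ is $C^1$ and convex in $x$, with $|\partial_yg_\ell|\le1$ and $|\partial_xg_\ell|\le2$. Moreover,
\begin{equation}
|x+y|\le w_\ell\le g_\ell\le\min\{w_\ell+\ell^3/4,\ |x+y|+\ell\}.\label{gw}
\end{equation}

Write the state as $(x,y,r,\ell)\in\R^4$ and take $A=[-1,1]\cup\{2\}$. For $a=2$ let $\sigma=(1,0,0,0)$ and $b=h=0$. For $|a|\le1$ let $\sigma=0$, and define $b,h$ by
\[
b+\theta^2h=\eta(\theta^2)\,(0,1,-a,0),\qquad\eta(s)=\frac{2s-\shi^2-\slo^2}{\shi^2-\slo^2}.
\]
Note that $\eta(\slo^2)=-1$ and $\eta(\shi^2)=1$. For dyadic $\ell\le1/4$ set
\[
g=r+g_\ell(x,y),\qquad f=-\dist(a,\ell\Z).
\]
Interpolate $g$ and $f$ linearly in $\ell$ between consecutive dyadic values, and extend them continuously to be constant in $\ell$ outside $(0,1/4)$. Since $|f|\le\ell$ and $0\le g_\ell-|x+y|\le\ell$, the data satisfy (H1)--(H2). They are also Lipschitz in $a$.

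The fourth coordinate does not move, and we fix it at a dyadic value. Then $v=r+v_\ell(t,x,y)$, where $v_\ell(1,\cdot)=g_\ell$ and
\begin{equation}
\begin{gathered}
\partial_tv_\ell+\min\{G(\partial_x^2v_\ell),H(\partial_yv_\ell)\}=0,\\
H(p)=\min_{|a|\le1}\{|p-a|-\dist(a,\ell\Z)\}.
\end{gathered}\label{red}
\end{equation}
Taking $a=p$ shows that $H(p)\le-\dist(p,\ell\Z)$ for $|p|\le1$.

Step 2. The continuous value. We claim that there is an absolute constant $c_0>0$ such that
\begin{equation}
v_\ell(0,0,0)\le\tfrac{11}{20}\ell+\ell^3-c_0\ell\qquad\text{whenever }\slo^2\ge2\ell^2.\label{cont}
\end{equation}
First, $H(\partial_yg_\ell)\le0$, so $g_\ell$ is a stationary viscosity supersolution of \eqref{red}. Hence $v_\ell\le g_\ell$. Put $\bar x=x/\ell$, $s=(x+y)/\ell$ and $\vartheta=2s/\ell$. On the bounded domain $O=\{|\bar x|<1,\ |s|<1/4\}$ we have $\mu\ge1$ and $1-\cos\bar x\ge2\bar x^2/5$. So \eqref{gxx} gives
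\[
g_\ell\le\ell\Big(\frac{11}{20}+\frac{s^2}2-\frac{\bar x^2}{50}\Big)\qquad\text{on }\bar O.
\]
Consider the barrier
\[
\varphi=\ell\Big(\frac{11}{20}+s^2-\frac{\bar x^2}{100}\Big)+\frac{\ell^3\cos^2(\pi\vartheta)}{4\pi^2}-c_0\ell(1-t).
\]
If $c_0\le1/100$, then $\varphi\ge g_\ell\ge v_\ell$ on $\{1\}\times O$ and on $[0,1]\times\partial O$. Its derivatives are
\[
\partial_t\varphi=c_0\ell,\qquad\partial_y\varphi=\ell\Big(\vartheta-\frac{\sin2\pi\vartheta}{2\pi}\Big),\qquad\ell\,\partial_x^2\varphi=2-2\cos2\pi\vartheta-\frac1{50},
\]
and $|\partial_y\varphi|\le1$ in $O$. Where $2-2\cos2\pi\vartheta\le1/100$, we have
\[
G(\partial_x^2\varphi)\le-\frac{\slo^2}{200\ell}\le-\frac\ell{100}.
\]
Elsewhere $\vartheta$ stays away from $\Z$. The continuous periodic function $\dist(\vartheta-\frac1{2\pi}\sin2\pi\vartheta,\Z)$ vanishes only on $\Z$. So there $H(\partial_y\varphi)\le-c_1\ell$ for an absolute $c_1>0$. With $c_0=\frac12\min\{1/100,c_1\}$, the barrier is a strict classical supersolution of \eqref{red}. Therefore $v_\ell\le\varphi$ on $[0,1]\times O$, which gives \eqref{cont}.

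Step 3. The discrete value. Suppose that some nonzero $\xi_0\in\Theta$ satisfies, for both signs,
\begin{equation}
\E\big[\min(\sqrt\Delta\,\xi_0^\pm,\ell/2)^2\,\big|\,\xi_0\ne0\big]\ge\ell^4.\label{long}
\end{equation}
We show that one step of the scheme does not decrease the function $r+w_\ell$.

Let $|a|\le1$, and let $p\in\ell\Z$ be a maximizer for $w_\ell(x,y)$. Then $w_\ell(x,y+s)\ge w_\ell(x,y)+ps$ for all $s$. So the supremum over $\xi$ of the expected increment, running cost included, is at least
\[
\Delta\sup_{\xi\in\Theta}\eta(\E\xi^2)(p-a)-\Delta\dist(a,\ell\Z)=\Delta\big(|p-a|-\dist(a,\ell\Z)\big)\ge0.
\]

For $a=2$ the running cost is zero. It suffices to show that $\E w_\ell(x+S,y)\ge w_\ell(x,y)$, where $S$ has the law of $\sqrt\Delta\xi_0$ conditioned on $\xi_0\ne0$. Note that $\E S=0$. If $(x,y)\notin\Sigma$, the inequality follows from \eqref{gw} and Jensen's inequality. Let $(x,y)\in\Sigma$. Since $|\mu'|<1$, the set $\{x':(x',y)\in\Sigma\}$ is an interval, and its length exceeds $\ell$. It therefore contains $[x,x+\ell/2]$ or $[x-\ell/2,x]$. Convexity in $x$, \eqref{gxx} and \eqref{long} give
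\[
\E g_\ell(x+S,y)\ge g_\ell(x,y)+\ell^3/4.
\]
The required inequality now follows from \eqref{gw}.

By monotonicity, $\hv\ge r+w_\ell$ at all grid times. Since $w_\ell(0,0)=11\ell/20$, \eqref{cont} yields
\begin{equation}
(\hv-v)\big(0,(0,0,0,\ell)\big)\ge c_0\ell-\ell^3\label{gap}
\end{equation}
whenever $\slo^2\ge2\ell^2$ and \eqref{long} holds.

Step 4. Proof of (i). Fix a nonzero $\xi_0\in\Theta$. Since it is centered, there is $\kappa\in(0,1)$ with $P(\pm\xi_0\ge\kappa)\ge\kappa$. Choose the dyadic $\ell$ with $\ell^4\le\kappa^3\Delta<16\ell^4$. For small $\Delta$ we have $\kappa\sqrt\Delta\le\ell/2$ and $2\ell^2\le\slo^2$. Then \eqref{long} holds, and \eqref{gap} gives the bound for $\hv$.

For $v_\Delta$, choose $\ell$ in the same way with $\xi_0\sim N(0,\shi^2)$. Under a frozen control, the state increment over one step is exactly $b\Delta+\sigma\,\Delta B+h\,\Delta\langle B\rangle$. The $G$-expectation dominates the expectations under the constant volatilities $\slo$ and $\shi$. So the one-step inequalities of Step 3 hold under $\hE$. Taking conditional $G$-expectations backward in time gives $v_\Delta(0,\cdot)\ge r+w_\ell$. Hence \eqref{gap} holds for $v_\Delta$.

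Step 5. Proof of (ii). Choose a dyadic $\ell\in(\Delta^\gamma/8,\Delta^\gamma/4]$, and let $\slo^2=2\ell^2$ and $\shi=1$. The data of Step 1 satisfy (H1)--(H2) with an absolute constant. Let $\Theta=\{\xi_0,\xi_1\}$, where $\xi_1$ is a symmetric random sign and
\[
P\big(\xi_0=\pm2\ell^2/\sqrt\Delta\big)=\frac\Delta{4\ell^2},\qquad P(\xi_0=0)=1-\frac\Delta{2\ell^2}.
\]
Then $\E\xi_0^2=\slo^2$ and $\E|\xi_0|^q=2^{q-1}\ell^{2q-2}\Delta^{1-q/2}\le1$, so (H3) holds. The left side of \eqref{long} equals $2\ell^4$. Now \eqref{gap} completes the proof.
\end{proof}

\begin{remark}
Let $0<\slo<\shi$ and $m\ge4$. Theorems \ref{main} and \ref{lower} show that the exact worst-case order of the trinomial and Gaussian schemes is $1/4$. For a fixed Gauss--Hermite rule they place the order between $1/6$ and $1/4$, and we do not determine it. For $v_\Delta$ we have proved only the lower bound on the error.
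\end{remark}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{kernel}]
Part (i) follows from $|DJ|\le1$ and $0\le D^2J\le I$.

For (ii), take a nonzero even Schwartz function $\eta\ge0$ whose Fourier transform has compact support. Let $\zeta=c\,\eta*J^{-d-3}$ have unit integral. Then $\zeta$ is comparable to $J^{-d-3}$, its derivatives are $O(J^{-d-3})$, and $\hat\zeta$ has compact support. Choose a real even $\vartheta\in C_0^\infty$ equal to one on that support. For small $e$, define the real even Schwartz function $r_e$ by
\[
\hat r_e(k)=\vartheta(k)\Big(\frac{(e\cdot k)^2}{4\sin^2(e\cdot k/2)}-1\Big).
\]
Then $\int r_e=0$, and $r_e\to0$ in the Schwartz space as $e\to0$. Hence there is $e_0>0$ such that
\[
|\zeta*r_e|\le C\zeta\int|r_e|J^{d+3}\le\zeta\qquad\text{for }|e|\le e_0.
\]
So $\zeta^e=\zeta+\zeta*r_e$ is an even probability density bounded by $2\zeta$. The symbols of $\delta_e^2$ and $\partial_e^2$ are $-4\sin^2(e\cdot k/2)$ and $-(e\cdot k)^2$, so $\delta_e^2\zeta^e=\partial_e^2\zeta$. Dilating by $L/e_0$ extends this to $|e|\le L$.
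\end{proof}

\begin{proof}[Proof of Proposition \ref{reg}]
Equation \eqref{pde} is one of the two Isaacs equations of the zero-sum game with dynamics
\[
dX=(b+\theta^2h)ds+\theta\sigma\,d\tilde B,\qquad a\in A,\quad\theta\in[\slo,\shi],
\]
and payoff $\E[g(X_T)+\int_t^Tf\,ds]$. Its unique viscosity solution of at most linear growth is the value of the game in which $\theta$ is chosen by a nonanticipating strategy \cite{FS,BL}. For the same pair of controls, Gronwall's lemma gives
\[
\E\sup_s|X_s-X_s'|^2\le C\big(|x-y|^2+(T-t)\delta^2\big),\qquad\E|X_T-x|^2\le C(T-t),
\]
where $X'$ starts at $y$ and uses the perturbed coefficients. These bounds are uniform in the controls, which proves (i) and (ii).

For (iii) we may assume $s<T$, by (i). Let $\kappa=(T-s)/(T-t)$. The function $v'(r,x)=v(T-\kappa(T-r),x)$ solves \eqref{pde} with coefficients $\kappa b,\sqrt\kappa\sigma,\kappa h,\kappa f$, evaluated at time $T-\kappa(T-r)$. These are within $C(1-\kappa)$ of the original ones. Since $v'(t,\cdot)=v(s,\cdot)$ and $1-\kappa=(s-t)/(T-t)$, (iii) follows from (ii).
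\end{proof}

\begin{proof}[Proof of Proposition \ref{dreg}]
Let $X$ and $X'$ be the states after one step from $x$ and $y$, with the same $a$ and $\xi$. Put $D=(|x-y|^2+\delta^2)^{1/2}$. The coefficients in the two steps differ by at most $CD$. Since $\E\xi=0$,
\[
\begin{split}
\E(|X-X'|^2+\delta^2)^{1/2}&\le\big(\E|x-y+\sqrt\Delta(\sigma-\sigma')\xi|^2+\delta^2\big)^{1/2}+C\Delta D\\
&\le(1+C\Delta)D.
\end{split}
\]
The running costs differ by at most $C\Delta D$. Backward induction gives the first estimate. One step changes a Lipschitz function by at most $C\sqrt\Delta$, which gives the second.
\end{proof}

\end{document}
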